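# A sparsest cut condition for the stability of flow-constrained distribution networks with bursty in/outflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution networks with a separable quadratic Hamiltonian and a saturated proportional-integral (PI) controller on every edge. For constant in/outflows, Wei and van der Schaft showed that load balancing is equivalent to an interior point condition. Here the in/outflows are arbitrary bounded functions of time whose cumulative deviation from an unknown mean is at most $\sigma$ per unit of storage size. The *burst tolerance* is the supremum of the $\sigma$ for which all trajectories are bounded. We prove that it equals the value of a sparsest cut of the graph, provided that the integral times are equal and the midpoints of the constraint intervals carry the mean in/outflow, or that the data are sufficiently close to this case. Above this value, fluctuations of arbitrarily small amplitude make the imbalance grow like $\sqrt t$ from suitable initial states. In particular, computing the tolerance is NP-hard. For equal integral times and arbitrary intervals and mean loads satisfying the interior point condition, the tolerance lies between two positive multiples of the integral time that do not depend on the load. Hence, for a given burst size, one tuning serves the whole interior of the capacity region.

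## I. INTRODUCTION

A distribution network stores material at the vertices of a graph and moves it along edges of limited capacity. Integral action on the edges can balance the stored amounts without knowledge of supply and demand. Wei and van der Schaft [1], continuing [2], determined when saturated PI controllers achieve this for constant in/outflows: some feasible flow must leave a spanning tree unsaturated. They called this the interior point condition (IPC), and closed by asking what happens when the in/outflows vary in time.

Several works bear on this question. In [3], time-varying demands are handled by a discontinuous feedback. In [4], [5], the demand is generated by a known exosystem, which the controllers reproduce. The constrained designs in [6], [7] concern constant disturbances. Closest to our problem are [8], [9], on the saturated double integrator, which is the case of a single edge. It is shown in [9] that disturbances with bounded integrals leave the state bounded if the gains are suitably chosen, also under a small bias, and that finite sums of sinusoids do so for all stabilizing gains. We know of no exact threshold for such disturbances, even for one edge.

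The problem studied here is to find this threshold for a network. We describe the in/outflows by a burstiness bound in the manner of Cruz [10], with no model, period or statistics. Let $m_i$ be the size of storage $i$, let $c_e$ be half the length of the constraint interval of edge $e$, and let $T_e$ be its integral time. We show that the critical burst size is

$$
\sigma^*=\min_{S}\ \Big(\sum_{e\in\delta(S)}T_ec_e\Big)\Big(\frac1{m(S)}+\frac1{m(\bar S)}\Big),
$$

where the minimum is over all cuts. The formula is proved for separable quadratic Hamiltonians, on an open set of data. This set contains every network with equal integral times whose interval midpoints carry the mean in/outflow. Bidirectional networks with symmetric limits, equal integral times and a sufficiently light mean load are therefore covered.

The proof starts from the Lyapunov function of [1]. Its derivative is bounded, so bursts compete with dissipation at every amplitude. At large amplitude the network splits, for most of the time, into clusters joined by saturated edges, and the motion inside the clusters drops out of the energy balance. A one-dimensional inequality then shows that two clusters are the worst case. This reduction is related in spirit to cluster decompositions in scattering theory [11] and to induced drifts of random walks in an orthant [12]. No result from those theories is used.

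Section II collects notation, and Section III introduces the model. The main theorem is in Section IV. Section V treats arbitrary constraint intervals and mean loads, for which we obtain bounds that are uniform in the load, but no exact formula. Section VI concludes.

## II. PRELIMINARIES AND NOTATIONS

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a weakly connected directed graph with $n\ge2$ vertices and no self-loops. The column $b_e$ of its incidence matrix $B$ has entry $1$ at the head of $e$ and $-1$ at the tail. A *cut* is a nonempty proper subset $S\subset\mathcal V$. Its complement is $\bar S$, its indicator vector is $\mathbb 1_S$, and $\delta(S)$ is the set of edges with exactly one end in $S$. For $w\in\mathbb R^n$ we write $w(S)=\sum_{i\in S}w_i$.

Every edge has a constraint interval $[u_e^-,u_e^+]$ with $u_e^-<u_e^+$. We put
$$c_e=\tfrac12(u_e^+-u_e^-),\qquad c(S)=\sum_{e\in\delta(S)}c_e .$$
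The projection of $s$ onto $[\alpha,\beta]$ is denoted by $\operatorname{sat}(s;\alpha,\beta)$.

Let $\bar d\in\mathbb R^n$ be a mean in/outflow with $\mathbb 1^T\bar d=0$. The *slack* of a cut is
$$
r(S)=\sum_{e\text{ leaves }S}u_e^+-\sum_{e\text{ enters }S}u_e^--\bar d(S),
$$
and we set $r(\emptyset)=r(\mathcal V)=0$. Note that $r(S)+r(\bar S)=2c(S)$. A vector $z\in[u^-,u^+]$ with $Bz+\bar d=0$ is a *feasible flow*. Hoffman's theorem [13] states that a feasible flow exists if and only if $r(S)\ge0$ for all cuts.

**Lemma 1.** The following are equivalent.

(i) (IPC, [1]) There is a feasible flow $z$ such that the edges with $u_e^-<z_e<u_e^+$ contain a spanning tree.

(ii) There is a feasible flow $z$ with $u_e^-<z_e<u_e^+$ for all $e$.

(iii) Every cut has $r(S)>0$.

*Proof.* Given (i), move the flows off the tree slightly into the interiors of their intervals, and restore the balance along the tree. This gives (ii), which clearly implies (i). For any feasible flow,
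$$
r(S)=\sum_{e\text{ leaves }S}(u_e^+-z_e)+\sum_{e\text{ enters }S}(z_e-u_e^-),\tag{1}
$$
so (ii) implies (iii). For the converse, apply Hoffman's theorem to slightly shrunken intervals. ∎

We call the network *centered* if $\frac12(u^-+u^+)$ is a feasible flow. In that case $r(S)=c(S)$ for every cut. Examples with $\bar d=0$ are networks with symmetric intervals, and balanced digraphs with the interval $[0,1]$ on every edge.

## III. A DYNAMIC NETWORK MODEL WITH BURSTY IN/OUTFLOWS

Let $M=\operatorname{diag}(m_1,\dots,m_n)$ with $m_i>0$, and let $H(x)=\frac12x^TM^{-1}x$. The closed-loop system is
$$
\begin{aligned}
\dot x&=Bu+d(t),\qquad \dot x_c=y=B^TM^{-1}x,\\
u_e&=\operatorname{sat}\big(-k_e(x_{c,e}+T_ey_e);\,u_e^-,u_e^+\big),
\end{aligned}\tag{2}
$$
with gains $k_e>0$ and integral times $T_e>0$. The controller of [1] has $k_e=T_e=1$. Every vertex may be a terminal, and supply and demand need to match only in the mean.

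**Definition 2.** A bounded measurable function $d:[0,\infty)\to\mathbb R^n$ is *$\sigma$-bursty with mean $\bar d$* if
$$
\Big|\int_s^t(d_i-\bar d_i)\Big|\le\sigma m_i\qquad\text{for all }i\text{ and all }0\le s\le t .
$$
The *burst tolerance* $\sigma^*$ is the supremum of those $\sigma\geq 0$ for which every solution $(x,x_c)$ of (2) is bounded, for every such $d$.

**Remark 3.** If the IPC fails, then (2) has an unbounded solution already for $d\equiv\bar d$. Indeed, let $r(S)\le0$. Then $x(S)$ is nondecreasing and $x(\bar S)$ is nonincreasing. If initially $x(S)/m(S)>x(\bar S)/m(\bar S)$, the integral of the difference of these two quantities diverges. Since $\mathcal G$ is connected, this integral is a linear function of $x_c(t)-x_c(0)$.

From now on we assume the IPC and fix $z$ as in Lemma 1(ii). Put
$$
f_e^-=z_e-u_e^+<0,\qquad f_e^+=z_e-u_e^->0,
$$
$$
\psi_e(s)=\operatorname{sat}(k_es;f_e^-,f_e^+),\qquad \Psi_e(s)=\int_0^s\psi_e .
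$$

Let $D$ satisfy $M\dot D=d-\bar d$. If $d$ is $\sigma$-bursty, then $D$ is Lipschitz, and its additive constant can be chosen so that $|D_i|\le\sigma/2$. Conversely, every Lipschitz $D$ whose components stay in intervals of length $\sigma$ defines a $\sigma$-bursty $d$.

The quantity $\mathbb 1^T(x-MD)$ is conserved. We can therefore write $M^{-1}x=v+D+\text{const}\cdot\mathbb 1$ with $\mathbb 1^TMv=0$. We can also write $x_{c,e}+z_e/k_e=\xi_e+b_e^Tq$, where $\xi\in\ker B$ is constant. With $f=z-u$, system (2) becomes
$$
\begin{aligned}
\dot q&=v+D,& \dot v&=-a,\qquad a=M^{-1}Bf,\\
f_e&=\psi_e(p_e),& p_e&=\xi_e+b_e^T\big(q+T_e(v+D)\big).
\end{aligned}\tag{3}
$$

In these variables the Lyapunov function of [1] takes the form
$$
V=\tfrac12v^TMv+\sum_e\Psi_e(p_e).
$$
It is a proper function of $(v,p)$, and almost everywhere
$$
\dot V=\sum_ef_e\,b_e^T\big(D+T_e(\dot D-a)\big).\tag{4}
$$
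The right-hand side is bounded. In particular, $|x(t)|=O(\sqrt t)$ as $t\to\infty$ for every bursty in/outflow.

**Remark 4.** Equations (3) also describe constant in/outflows when the controllers read the levels $M^{-1}x$ with a bounded Lipschitz error $D(t)$. The results below therefore apply to sensor drift, and to moving versions of the set point in [1, Section 5].

## IV. STABILITY CONDITIONS FOR THE CLOSED-LOOP DYNAMICS

A *clustering* is an ordered partition $\pi=(C_1,\dots,C_l)$ of $\mathcal V$ into $l\ge2$ nonempty blocks. Put $S_0=\emptyset$ and $S_j=C_1\cup\dots\cup C_j$. For an edge between two blocks, let $f_e^\pi=f_e^+$ if its head lies in the earlier block, and $f_e^\pi=f_e^-$ otherwise. For an edge inside a block, let $f_e^\pi=0$. By (1), $\mathbb 1_{S_j}^TBf^\pi=r(S_j)$. Define
$$
a_i^\pi=\frac{r(S_j)-r(S_{j-1})}{m(C_j)}\quad(i\in C_j),\qquad
\Delta(\pi)=\sum_eT_ef_e^\pi\,b_e^Ta^\pi .
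$$
The IPC gives $a^\pi\neq0$. For every vector $w$ that is constant on the blocks,
$$
w^TBf^\pi=w^TMa^\pi.\tag{5}
$$
In particular,
$$
\Delta(\pi)=T\sum_im_i(a_i^\pi)^2\qquad\text{if all }T_e=T.\tag{6}
$$

The first lemma shows that these finitely many quantities govern the energy balance at large amplitude. It does not require the individual clusters to be stable.

**Lemma 5.** Fix $\gamma\in\mathbb R^n$, $\xi\in\ker B$ and $\Lambda>0$, and let $W=V+\gamma^Tv$. For every sufficiently small $\varepsilon>0$ there are $\tau,R>0$ with the following property.

Consider a solution of (3) with $|D|,|\dot D|\le\Lambda$, and a time $t_0$ with $W(t_0)\ge R$. Then there are a length $\ell\ge1/\varepsilon$, a set $I\subset[t_0,t_0+\tau]$ of measure $(1-O(\varepsilon))\tau$, and a clustering $\pi=\pi(t)$ for each $t\in I$, such that
$$
\langle a\rangle_t=a^\pi+O(\varepsilon)\qquad(t\in I),\tag{7}
$$
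$$
W(t_0+\tau)-W(t_0)=\int_I\Big[\langle D\rangle_t^TMa^\pi-\Delta(\pi)-\gamma^Ta^\pi\Big]dt+O(\varepsilon\tau).\tag{8}
$$
Here $\langle\cdot\rangle_t$ is the average over $[t,t+\ell]$. The implied constants depend only on the data of (2) and on $z,\gamma,\xi,\Lambda$.

*Proof.* Write $q_{ij}=q_i-q_j$ and $v_{ij}=v_i-v_j$. Choose $K\ge1$ such that $|\dot v_{ij}|\le K$ and $|\dot q_{ij}-v_{ij}|\le K$. Enlarge $K$ so that whenever
$$
|q_{ij}|>K(1+|v_{ij}|),\tag{9}
$$
every edge $e$ between $i$ and $j$ is saturated, with $f_e$ of the same sign as $b_e^Tq$.

The numbers $\rho_{ij}=(v_{ij}^2+|q_{ij}|)^{1/2}$ satisfy the triangle inequality. The functions $(1+\rho_{ij}^2)^{1/2}$ have bounded derivatives. By (4), so does $W$.

*Step 1: choice of a scale.* Put
$$L_0=1,\qquad L_{h+1}=L_h^2/\varepsilon^2,\qquad J=\lceil1/\varepsilon\rceil,\qquad \tau=L_J .$$
At any time, at most $n^2$ of the $J$ bands $(L_h,L_{h+1}]$, $0\le h<J$, contain one of the $\rho_{ij}$. Hence one band, denoted by $(L,L']$, is occupied for a total time at most $2n^2\varepsilon\tau$ during $[t_0,t_0+2\tau]$. Set
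$$
\ell=L^2/\varepsilon=\varepsilon L'\le\varepsilon\tau .
$$

*Step 2: distant vertices rarely pass each other.* Call $t$ a *passage time* of $(i,j)$ if $\rho_{ij}(t)>L'$ and (9) fails somewhere in $[t,t+\ell]$. At such a time $|q_{ij}(t)|=O(\ell^2+\ell|v_{ij}(t)|)$. Since $\ell=\varepsilon L'$, it follows for small $\varepsilon$ that
$$
|v_{ij}(t)|\ge L'/2,\qquad |q_{ij}(t)|=O(\ell\,|v_{ij}(t)|).
$$

Let $t<t'$ be passage times with $t'-t\le L'/(8K)$. On $[t,t']$, both $v_{ij}$ and $\dot q_{ij}$ differ from $v_{ij}(t)$ by at most $|v_{ij}(t)|/2$. Therefore
$$
\tfrac12(t'-t)|v_{ij}(t)|\le|q_{ij}(t)|+|q_{ij}(t')|=O(\ell\,|v_{ij}(t)|),
$$
and so $t'-t=O(\ell)$. The window $[t_0,t_0+\tau]$ is covered by $O(\tau/L')$ intervals of length $L'/(8K)$. Its passage times thus have measure $O(\tau\ell/L')=O(\varepsilon\tau)$.

Let $I$ consist of those $t\in[t_0,t_0+\tau]$ that are not passage times of any pair, and for which the band is empty both at $t$ and at $t+\ell$. Then $I$ has the stated measure.

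*Step 3: the clusters.* Let $t\in I$. Since $2L<L'$, the relation $\rho_{ij}(t)\le L$ is an equivalence relation. For equivalent vertices we have $\rho_{ij}(t+\ell)\le L+O(\ell)<L'$, and hence $\rho_{ij}(t+\ell)\le L$.

For inequivalent vertices, (9) holds throughout $[t,t+\ell]$, so $q_{ij}$ keeps its sign. Together with $\rho_{ij}(t)>L'$, inequality (9) also gives $|q_{ij}(t)|>L'/2>L^2$. The classes can therefore be ordered by decreasing $q(t)$.

If there were only one class, $W(t)$ would be $O(\tau^2)$. This is excluded by taking $R$ large, since $W(t)\ge R-O(\tau)$. We obtain a clustering $\pi$, and every edge between its blocks carries $f_e^\pi$ throughout $[t,t+\ell]$.

*Step 4: the energy balance.* Let $P$ replace the entries of a vector by their $m$-weighted averages over the blocks. On $[t,t+\ell]$,
$$P\dot v=-a^\pi,\qquad P\dot q=Pv+PD .$$
At both endpoints, $v-Pv=O(L)$ and $q-Pq=O(L^2)$. This proves (7). Now put
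$$
W_\pi=\tfrac12(Pv)^TMPv+\sum_ef_e^\pi\,b_e^T(Pq+T_ePv)+\gamma^TPv .
$$
The projection $P$ is $M$-orthogonal. At both endpoints, edges inside blocks have $p_e=O(L^2)$, and edges between blocks have $\Psi_e(p_e)=f_e^\pi p_e+O(1)$. Consequently $W=W_\pi+O(L^2)$ at both endpoints. In between, (5) gives
$$
\dot W_\pi=D^TMa^\pi-\Delta(\pi)-\gamma^Ta^\pi .
$$

Since $L^2/\ell=\varepsilon$, the quotient $(W(t+\ell)-W(t))/\ell$ equals the integrand of (8) up to $O(\varepsilon)$ when $t\in I$. For all other $t$ it is $O(1)$. Its integral over $[t_0,t_0+\tau]$ equals $W(t_0+\tau)-W(t_0)+O(\ell)$, and (8) follows. ∎

**Corollary 6.** Suppose that for some $\gamma\in\mathbb R^n$ all clusterings satisfy
$$
\frac\sigma2\sum_im_i|a_i^\pi|<\Delta(\pi)+\gamma^Ta^\pi.\tag{10}
$$
Then every solution of (2) is bounded for every $\sigma$-bursty in/outflow.

*Proof.* Choose $D$ with $|D_i|\le\sigma/2$. As there are finitely many clusterings, the integrand of (8) is at most $-2\eta$ for some $\eta>0$. For small $\varepsilon$ we get $W(t_0+\tau)\le W(t_0)-\eta\tau$ whenever $W(t_0)\ge R$. The function $W$ is proper and has a bounded derivative, so the solution is bounded. ∎

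The next lemma compares arbitrary clusterings with cuts. Define
$$
\phi=\min_S\ r(S)\Big(\frac1{m(S)}+\frac1{m(\bar S)}\Big)>0.\tag{11}
$$

**Lemma 7.** Every clustering satisfies
$$
\sum_im_i(a_i^\pi)^2\ge\frac\phi2\sum_im_i|a_i^\pi| .
$$
The inequality is strict if $\pi$ has at least three blocks.

*Proof.* Let $G$ be the piecewise linear function on $[0,1]$ with nodes and values
$$s_j=\frac{m(S_j)}{m(\mathcal V)},\qquad G(s_j)=\frac{r(S_j)}{\phi\,m(\mathcal V)} .$$
Then $G(0)=G(1)=0$ and $G(s_j)\ge s_j(1-s_j)$. The slopes of $G$ are the numbers $a_i^\pi/\phi$. With $F(g)=g^2-|g|/2$, we must show that $\int_0^1F(G')\ge0$.

For $\lambda\ge\frac12$, the difference between $F(g)$ and the tangent to $F$ at $\lambda$ is
$$
(g-\lambda)^2\quad(g\ge0),\qquad g^2+(1-2\lambda)g+\lambda^2\quad(g<0).
$$
This is positive unless $g=\lambda$. Since $F$ is even, replacing $G$ on an interval by a chord whose slope has absolute value at least $\frac12$ does not increase $\int F(G')$. It decreases the integral strictly unless $G$ equals the chord.

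Let $\alpha$ be the last node in $[0,\frac12]$, and let $\beta$ be the next node. If $\alpha>0$, the chord over $[0,\alpha]$ has slope at least $1-\alpha\ge\frac12$. If $\beta<1$, the chord over $[\beta,1]$ has slope at most $-\beta<-\frac12$. Make these replacements. The resulting function $G_1$ is unimodal, and it attains its maximum $\omega$ at an interior node $s$, where $\omega\ge s(1-s)$. By the Cauchy–Schwarz inequality,
$$
\int_0^1(G_1')^2\ge\frac{\omega^2}{s(1-s)}\ge\omega=\frac12\int_0^1|G_1'| .
$$

Equality throughout forces $G$ to be the tent function with apex $(s,s(1-s))$. This tent lies strictly below the parabola at all other interior points, so there is no other interior node. ∎

We can now determine the tolerance. Put
$$
\Theta(S)=\Big(\sum_{e\in\delta(S)}T_ec_e\Big)\Big(\frac1{m(S)}+\frac1{m(\bar S)}\Big),\qquad\Theta^*=\min_S\Theta(S).
$$

**Theorem 8.** Every centered network with equal integral times has a neighborhood, in the space of data $(m,T,u^-,u^+,\bar d)$ with $\mathbb 1^T\bar d=0$, on which
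$$\sigma^*=\Theta^*$$
for all gains $k_e>0$. More precisely, on this neighborhood:

(i) If $\sigma<\Theta^*$, every solution of (2) is bounded for every $\sigma$-bursty in/outflow.

(ii) If $\sigma>\Theta^*$ and $\nu>0$, there are a $\sigma$-bursty in/outflow with $|d_i(t)-\bar d_i|\le\nu m_i$ and an initial state such that $\limsup_{t\to\infty}|y(t)|/\sqrt t>0$.

*Proof.* We call the given centered data the reference data. There we take $z=\frac12(u^-+u^+)$, so that $f_e^\pm=\pm c_e$ and $\Theta^*=T\phi$. For nearby data the IPC persists, and $z$ can be chosen to depend continuously on the data.

*Sufficiency (i).* Take $\gamma=-\frac12\sum_eT_e(f_e^++f_e^-)b_e$, which vanishes at the reference data. Then
$$
\Delta(\pi)+\gamma^Ta^\pi=\sum_eT_ec_e\big(a_{i(e)}^\pi-a_{j(e)}^\pi\big).\tag{12}
$$
The sum runs over the edges between blocks, with $i(e)$ the end in the earlier block and $j(e)$ the other end.

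For $\pi=(S,\bar S)$, inequality (10) reads $\sigma r(S)<\Theta(S)r(S)$. It holds whenever $\sigma<\Theta^*$.

If $\pi$ has at least three blocks, (6) and Lemma 7 show that at the reference data (10) holds even for $\sigma=\Theta^*$. These are finitely many strict inequalities between continuous functions of the data, and they do not involve the $k_e$. They therefore hold on a neighborhood, and Corollary 6 applies.

*Necessity (ii).* We make the two sides of a minimizing cut oscillate against each other.

*Step 1: each side can move as one cluster.* Let $S$ minimize $\Theta$ at the reference data, let $U\in\{S,\bar S\}$, and let $\emptyset\ne A\subsetneq U$. By (11),
$$
\frac{c(A)}{m(A)}\ge\phi\,\frac{m(\bar A)}{m(\mathcal V)}>\phi\,\frac{m(\bar U)}{m(\mathcal V)}=\frac{c(U)}{m(U)}.\tag{13}
$$
It follows that $U$ induces a connected subgraph. Otherwise $c(A)+c(U\setminus A)=c(U)$ for some $A$, which contradicts (13).

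Saturate the edges of $\delta(S)$ so that $\mathbb 1_U^TBf=c(U)$. We seek flows on the edges inside $U$ such that $(Bf)_i=m_ic(U)/m(U)$ for all $i\in U$. The slacks of this flow problem on the induced subgraph are the numbers $c(A)-m(A)c(U)/m(U)$, which are positive by (13). By Lemma 1, there is a solution strictly inside the constraints. (If $U$ is a single vertex there is nothing to solve.) Changing all signs handles the opposite saturation of $\delta(S)$.

Call an edge *internal* if it is not in $\delta(S)$. We have found, for each of $\pi=(S,\bar S)$ and $\pi=(\bar S,S)$, a vector $f^*$ with
$$
Bf^*=Ma^\pi,\qquad f_e^*=f_e^\pi\ \text{ on }\delta(S),\qquad f_e^-<f_e^*<f_e^+\ \text{ on internal edges}.\tag{14}
$$
Both sides are connected, so (14) remains solvable for nearby data. Moreover, for data close enough to the reference, every minimizer of $\Theta$ is a minimizer at the reference data. We fix such data and such a minimizer $S$.

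*Step 2: the motion inside the two sides.* Take $\xi=0$ and
$$D=\tfrac12\theta(t)(\mathbb 1_S-\mathbb 1_{\bar S}),\qquad|\theta|\le\sigma,\quad|\dot\theta|\le\nu .$$
Any such $\theta$ gives an in/outflow as required in (ii). Let $P$ be the $m$-weighted averaging over $S$ and over $\bar S$, and put $w=(\tilde q,\tilde v)=(q-Pq,\,v-Pv)$. Then $\dot{\tilde q}=\tilde v$, and internal edges have $p_e=b_e^T(\tilde q+T_e\tilde v)$.

While $\delta(S)$ is saturated as in (14), $w$ follows the autonomous system
$$
\dot{\tilde q}=\tilde v,\qquad M\dot{\tilde v}=-\sum_{e\text{ internal}}b_e\big(\psi_e(p_e)-f_e^*\big).\tag{15}
$$
For $k_e=T_e=1$ its convergence is covered by [1]. For general gains we use the shifted storage function familiar from passivity theory (see e.g. [14]):
$$
N(w)=\tfrac12\tilde v^TM\tilde v+\sum_{e\text{ internal}}\big(\Psi_e(b_e^T\tilde q)-f_e^*\,b_e^T\tilde q\big).
$$
It is convex, it is proper by Step 1, and along (15)
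$$
\dot N=-\sum_{e\text{ internal}}b_e^T\tilde v\,\big(\psi_e(b_e^T\tilde q+T_eb_e^T\tilde v)-\psi_e(b_e^T\tilde q)\big)\le0 .
$$

Consider a solution with $\dot N\equiv0$. Then $\psi_e(p_e)=\psi_e(b_e^T\tilde q)$, and $b_e^T\tilde v=0$ whenever this value lies in $(f_e^-,f_e^+)$. So all flows are constant in time, and $\tilde q$ is a polynomial in $t$. Being bounded, it is constant, and the solution is a critical point of $N$. By LaSalle's principle, $N$ therefore decreases to its minimum along every solution. By Dini's theorem, the convergence is uniform on compact sets of initial states.

Put $\hat T=1+\max_eT_e$. We choose constants in the following order, valid for both orientations of the cut.

- Choose $K_0$ so that $N\le\min N+1$ implies $|w|\le K_0$.
- Choose $K_1$ so that $|w(t)|\le K_0$ implies $|w|\le K_1$ on $[t,t+\hat T+1]$, whatever the flows are. This is possible because $\dot{\tilde v}$ is bounded.
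- Choose $K_2$ and $t_{\rm s}$ so that solutions of (15) with $|w(0)|\le K_1$ satisfy $|w|\le K_2$ at all times, and $|w|\le K_0$ after time $t_{\rm s}$.

*Step 3: one half-oscillation.* Let $Q$ be the value of $Pq$ on $S$ minus its value on $\bar S$, and define $Y$ likewise from $Pv$. With $\mu=1/m(S)+1/m(\bar S)$,
$$
\dot Q=Y+\theta,\qquad\dot Y=-\mu\,\mathbb 1_S^TBf .
$$
For $e\in\delta(S)$, the sign $\epsilon_e=b_e^T\mathbb 1_S$ satisfies
$$\epsilon_ep_e=Q+T_e(Y+\theta)+O(|w|).$$

Suppose that at some time, taken as $0$, we have $Q=0$, $|w|\le K_1$ and $Y=L$, with $L$ large. Move $\theta$ to $\sigma$ at rate $\nu$ and hold it there. The constants below may depend on $\sigma$ and $\nu$, but not on $L$. Put $\alpha=\mu r(S)$ and $t^*=2(L+\sigma)/\alpha$.

Initially the cut is saturated according to $(S,\bar S)$. As long as this persists, $|w|\le K_2$ and
$$
Y=L-\alpha t,\qquad Q=\tfrac\alpha2t(t^*-t)+O(1),
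$$
$$
\epsilon_ep_e=\tfrac\alpha2t(t^*-t)+T_e(L-\alpha t)+O(1).
$$
The explicit part of the last expression is concave in $t$. It equals $T_eL$ at $t=0$ and $(\hat T-T_e)L+O(1)$ at $t=t^*-\hat T$. Hence, for large $L$, saturation persists until $t^*-\hat T>t_{\rm s}$, and $|w(t^*-\hat T)|\le K_0$.

On $[t^*-\hat T,t^*+1]$ we then have $|w|\le K_1$ and $Y=-L+O(1)$. Consequently
$$
Q=L(t^*-t)+O(1),\qquad\epsilon_ep_e=L(t^*-T_e-t)+O(1).
$$
Thus edge $e$ switches to its opposite limit within $O(1/L)$ of the time $t^*-T_e$, and this lowers $\mathbb 1_S^TBf$ by $2c_e$. Also, $Q$ vanishes at a time $t^*+O(1/L)$. At that time $|w|\le K_1$ and
$$
\begin{aligned}
Y&=L-\alpha t^*+2\mu\sum_{e\in\delta(S)}T_ec_e+O(1/L)\\
&=-\big(L+2(\sigma-\Theta^*)\big)+O(1/L).
\end{aligned}
$$

This is the starting situation with $S$ and $\bar S$ exchanged, so we can repeat the argument with $\theta$ moved to $-\sigma$. Start with $w=0$, $Q=0$ and $Y$ sufficiently large. Then each half-oscillation increases $|Y|$ by an amount between $\sigma-\Theta^*$ and $3(\sigma-\Theta^*)$. After $j$ of them, $|Y|$ is of order $j$ and the elapsed time is of order $j^2$. Since $Y+\theta$ is a linear function of $y$, this proves (ii). ∎

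**Example 4.1.** Take the controller of [1] with $m_i=1$, intervals $[-1,1]$ and $\bar d=0$. The tolerance is $4/n$ for a path with $n$ even, $n/(n-1)$ for a star, and $n$ for a complete graph. All three networks satisfy the IPC.

**Corollary 9.** Computing $\sigma^*$ is NP-hard, already for $k_e=T_e=m_i=1$, symmetric intervals and $\bar d=0$.

*Proof.* In this case $\sigma^*=n\min_Sc(S)/(|S||\bar S|)$. This is $n$ times the value of the uniform sparsest cut, which is NP-hard to compute [15]. ∎

By contrast, the IPC can be checked by linear programming. For the networks of Corollary 9, the algorithm of [16] approximates $\sigma^*$ within a factor $O(\sqrt{\log n})$. By the recent preprint [17], approximation within any constant factor is NP-hard.

**Remark 10.** For a single edge there are no internal edges and no clusterings with three blocks. The proof of Theorem 8 then applies to every mean load satisfying the IPC. Taking $m_1=m_2=2$ gives the sharp threshold for the system of [9],
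$$
\ddot\zeta=-\operatorname{sat}(k_1\zeta+k_2\dot\zeta;-1,1)+d_0+\tilde d(t),\qquad k_1,k_2>0,\quad|d_0|<1 .
$$
Let $\tilde d$ range over the bounded functions whose integrals over all intervals are at most $\Gamma$ in absolute value. All solutions are bounded if $\Gamma<2k_2/k_1$, and some are unbounded if $\Gamma>2k_2/k_1$.

**Remark 11.** Only long averages of $D$ enter (8). A bounded periodic in/outflow of mean zero has a periodic primitive of mean zero, which contributes $O(1/\ell)$ to these averages. Hence Corollary 6, and every boundedness statement derived from it, remains true when such a component of any amplitude is added to $d$.

## V. STABILITY ON THE WHOLE INTERIOR OF THE CAPACITY REGION

We now allow arbitrary constraint intervals and mean loads. As $\bar d$ approaches the boundary of the set of feasible loads, the slack $\phi$ tends to zero. The tolerance does not.

**Theorem 12.** Let all integral times equal $T$. There is a constant $\kappa>0$, depending only on $\mathcal G$, the $m_i$ and the $c_e$, such that
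$$
T\max\{\kappa,\phi\}\le\sigma^*\le2T\max_i\frac{c(\{i\})}{m_i}
$$
for all gains $k_e>0$ and every mean $\bar d$ satisfying the IPC.

*Proof.* Write $(a,b)=a^TMb$ and $\|a\|=(a,a)^{1/2}$. By (6), $\Delta(\pi)=T\|a^\pi\|^2$.

*Lower bound.* Lemma 7 and Corollary 6 with $\gamma=0$ give $\sigma^*\ge T\phi$. To find $\kappa$, consider the affine spaces
$$
\mathcal A_\pi=\{g\in\mathbb R^n:\ (\mathbb 1_{S_j},g)=r(S_j),\ j=1,\dots,l\}.
$$
The vector $a^\pi$ lies in $\mathcal A_\pi$ and in the span of the $\mathbb 1_{S_j}$. Therefore
$$
(g,a^\pi)=\|a^\pi\|^2\qquad\text{for all }g\in\mathcal A_\pi.\tag{16}
$$

Let $c_0=\min_ec_e$, and call $\pi$ *tight* if $r(S_j)<c_0$ for all $j$. A clustering that is not tight satisfies
$$\|a^\pi\|\ge\beta:=c_0/\sqrt{m(\mathcal V)} .$$

If an edge $e$ enters a cut $S$ and leaves a cut $S'$, then (1) gives $r(S)+r(S')\ge2c_e$. So this cannot happen for two cuts of slack less than $c_0$. Hence a single vector $f$ satisfies $\mathbb 1_S^TBf=r(S)$ for all such cuts, and $M^{-1}Bf$ lies in $\mathcal A_\pi$ for every tight $\pi$.

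List the tight clusterings as $\pi_1,\pi_2,\dots$ in order of nondecreasing $\|a^\pi\|$. Let $g_h$ be the point of least norm in the nonempty set $\mathcal A_{\pi_1}\cap\dots\cap\mathcal A_{\pi_h}$. It is the least-norm solution of a linear system whose matrix belongs to a finite list independent of $\bar d$. The entries of the right-hand side are at most $\sqrt{m(\mathcal V)}\,\|a^{\pi_h}\|$. Thus
$$0<\|g_h\|\le K\|a^{\pi_h}\|,$$
where $K$ depends only on the $m_i$. Define
$$
\lambda_h=K\Big(1+\sum_{j<h}\lambda_j\Big),\qquad g=\sum_h\lambda_h\frac{g_h}{\|g_h\|},
$$
with $g=0$ if no clustering is tight.

By (16), the terms of $g$ with index greater than $h$ have a positive inner product with $a^{\pi_h}$. It follows that
$$
(g,a^{\pi_h})\ge\Big(\frac{\lambda_h}K-\sum_{j<h}\lambda_j\Big)\|a^{\pi_h}\|=\|a^{\pi_h}\| .
$$
The number of clusterings is bounded in terms of $n$, so $\|g\|\le K'$ for some $K'\ge1$ depending only on the $m_i$.

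Put $\eta=\beta/(2K')$ and $\gamma=T\eta Mg$. We claim that every clustering satisfies
$$
\Delta(\pi)+\gamma^Ta^\pi\ge T\eta\|a^\pi\| .
$$
For tight $\pi$ this follows from the preceding estimate. For the others, the left-hand side is at least $T(\beta-\eta K')\|a^\pi\|$, and $\beta-\eta K'=\beta/2\ge\eta$.

Finally, $\sum_im_i|a_i^\pi|\le\sqrt{m(\mathcal V)}\,\|a^\pi\|$. So (10) holds for all $\sigma<T\kappa$, where $\kappa=2\eta/\sqrt{m(\mathcal V)}$.

*Upper bound.* Fix $\lambda>T$ and $\xi=0$. Generate $D$ together with the solution of (3) by
$$\dot D=\lambda a-D,\qquad D(0)=0 .$$
We have $-r(\mathcal V\setminus\{i\})\le m_ia_i\le r(\{i\})$. Hence $D_i$ stays in an interval of length $2\lambda c(\{i\})/m_i$, and $D$ and $\dot D$ are bounded independently of the initial state.

By (7),
$$\langle D\rangle_t=\lambda\langle a\rangle_t+O(1/\ell)=\lambda a^\pi+O(\varepsilon).$$
With $\gamma=0$, the integrand of (8) is therefore $(\lambda-T)\|a^\pi\|^2+O(\varepsilon)$. If $\varepsilon$ is small and $V(0)\ge R$, then $V$ increases by at least a fixed amount in each successive window of length $\tau$. The solution is unbounded. Letting $\lambda$ decrease to $T$ gives the upper bound. ∎

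Together with Remark 3, this shows that a fixed tuning retains the condition of [1] under bursts.

**Corollary 13.** Let $\sigma\ge0$, and let all integral times equal some $T>\sigma/\kappa$. Then, for any gains $k_e>0$ and any mean $\bar d$, all solutions of (2) are bounded for all $\sigma$-bursty in/outflows if and only if the IPC holds for $\bar d$.

**Example 5.1.** Take a complete graph with $m_i=c_e=1$ and $T_e=T$. Summation by parts shows that (12) equals
$$
T\sum_{j=1}^{l-1}\big(|C_j|+|C_{j+1}|\big)r(S_j)\ge2T\sum_{j=1}^{l-1}r(S_j)\ge T\sum_i|a_i^\pi| .
$$
Hence $\sigma^*\ge2T$ for every $n$ and every mean load satisfying the IPC.

## VI. CONCLUSIONS

We have analyzed saturated PI control of distribution networks with separable quadratic Hamiltonians under in/outflows of bounded burstiness. With equal integral times, the interior point condition guarantees a finite burst tolerance that stays bounded away from zero up to the boundary of the capacity region. For centered networks with equal integral times, and for all sufficiently close data, the tolerance is exactly the value of a weighted sparsest cut. Beyond it, the two sides of that cut can be driven into an oscillation of unbounded amplitude.

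We have not decided the critical case $\sigma=\sigma^*$, and we have no exact formula for heavy mean loads or widely different integral times. The constant $\kappa$ produced by our proof can be very small, and its best dependence on the size of the graph is open. Nonquadratic Hamiltonians will require a different argument, since the decomposition in Lemma 5 uses orthogonality.
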